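# Tight Performance Guarantees for the AV-first Policy in Ride-Hailing Networks with Shortest-Path Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ride-hailing platform that owns autonomous vehicles (AVs) and also works with self-interested drivers of conventional vehicles (CVs) must divide demand between the two fleets. The AV-first policy optimizes the AVs alone and reveals all remaining demand to the CVs. For zero driving cost, Gao, Wu, Dimakis and Courcoubetis (2024) proved that it loses at most 20% of the optimal profit in two-region networks, and conjectured the same bound for all networks. We disprove the conjecture and determine the correct bound for travel times that satisfy the triangle inequality. With zero driving cost and any number of regions, the worst-case loss is exactly $(3-\sqrt5)/2\approx38.2\%$, and it is exactly $1/3$ if travel times are symmetric. Unless P = NP, no polynomial-time policy guarantees a constant smaller than $(3-\sqrt5)/2$ in general networks. For symmetric networks we also obtain the exact worst-case loss as a function of the driving cost.

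## 1. Introduction

Platforms that introduce AVs will continue to rely on human drivers for some time. An AV goes where it is sent. A driver goes where she expects to earn the most, and may queue in a busy region while customers elsewhere are lost. The platform can still influence drivers by choosing how much demand they see in each region.

Gao et al. (2024) formulate this choice as a bi-level problem $\mathcal{OPT}$. The platform routes the AVs and reveals demand to the CVs, which respond by forming an equilibrium. The problem is non-convex, and the algorithms proposed for it carry no approximation guarantee. AV-first, in contrast, requires a single linear program. This raises two questions: how much can AV-first lose in a general network, and can an efficient algorithm guarantee more?

**Results and Contributions.** We work in the model of Gao et al. (2024), with fixed fleet sizes and with travel times that satisfy the triangle inequality. A parameter $\sigma\ge1$ bounds the time needed to drive back after a customer trip, relative to the duration of that trip. Symmetric networks have $\sigma=1$.

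- We show that the 20% conjecture fails for three equally spaced regions on a line.
- For zero driving cost, we prove that the worst-case loss of AV-first over all networks and fleet sizes is exactly $\min\{\sigma/(2\sigma+1),\,(3-\sqrt5)/2\}$, at every commission rate.
- For zero driving cost and every $\sigma$, we prove that guaranteeing a smaller constant is NP-hard. The hard instances have asymmetric travel times, even when $\sigma=1$.
- Let $\kappa$ be the driving cost as a fraction of the fare a driver keeps. In symmetric networks, the worst-case loss is exactly $1/(3-4\kappa)$ for $\kappa<1/2$, and the loss can approach 100% for $1/2\le\kappa<1$.

**Related Literature.** Two streams of work are closest to ours: the control of strategic drivers, and network design for selfish users.

In the first stream, Afèche et al. (2023) show in a two-region model that rejecting demand can induce useful repositioning, and Benjaafar et al. (2025) study a mixed fleet with strategic drivers. Courcoubetis and Dimakis (2023) give a variational characterization of equilibria for a class of games that includes the CV game. They show that its price of anarchy is 2, and Li et al. (2025) examine how discounting affects this number. Those bounds compare the agents' rewards with a centrally controlled optimum. Our benchmark is the platform's best decision subject to the drivers' response. We take this benchmark, the model and the AV-first policy from Gao et al. (2024), whose Proposition 7 and Conjecture 1 are our starting point.

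In the second stream, Roughgarden (2006) proves that keeping every edge is an optimal approximation algorithm for network design in selfish routing, unless P = NP. Our hardness result follows this pattern, with hidden demand in place of deleted edges. Its combinatorial step is a variant of the Label Cover reduction for red-blue set cover (Carr et al. 2000). The idea that offering one option can divert an agent from a more valuable one also drives the hardness of assortment optimization (Aouad et al. 2018).

**Plan for the Paper.** Sections 2–4 describe the model, the CV equilibrium and the platform's problem. Section 5 gives the guarantee of AV-first, and Section 6 gives the matching hardness result. Section 7 adds driving costs, and Section 8 concludes. The proofs are in the Appendices.

## 2. System Model

There are $L$ regions, a mass $M\ge0$ of AVs and a mass $N>0$ of CVs. Customers request trips from $i$ to $j$ at rate $b_{ij}$. We write $b_i=\sum_jb_{ij}$, $b=(b_i)$ and, when $b_i>0$, $q_{ij}=b_{ij}/b_i$. Customers cannot be selected by destination. After a drop-off, a vehicle chooses the region of its next pickup, drives there empty, and queues if necessary.

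The travel times satisfy $t_{ii}=0$ and $t_{ij}>0$ for $i\ne j$. A customer trip lasts $\tau_{ij}=t_{ij}$ if $i\ne j$, and a trip within a region may have any duration $\tau_{ii}\ge0$. The mean duration of a trip from $i$ is $\ell_i=\sum_jq_{ij}\tau_{ij}$. Demand with $\ell_i=0$ takes no time and earns nothing, so we delete it.

**Assumption 1.** $t_{ik}\le t_{ij}+t_{jk}$ for all $i,j,k$.

This holds whenever vehicles take fastest routes, and it holds in every two-region network. We assume it throughout, except in Remark 1.

**Definition 1.** A network has *return ratio at most* $\sigma\ge1$ if $t_{ji}\le\sigma t_{ij}$ whenever $b_{ij}>0$. We put $\eta=1/(1+\sigma)$.

Customers pay $p$ per unit of trip time. The platform receives all AV fares and a fraction $R\in(0,1)$ of CV fares. A moving vehicle costs its owner $c\ge0$ per unit of time, and waiting is free. We define
$$\kappa=\frac{c}{(1-R)p}$$
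and choose the unit of money so that $p=1$.

## 3. CV Equilibrium

### 3.1. Revenue and Active Mass

We describe a fleet by its *service vector* $s$, where $s_i\in[0,b_i]$ is its pickup rate in region $i$. Let $x_{ij}\ge0$ be the rate at which vehicles that become empty in $i$ choose their next pickup in $j$. The fare revenue of $s$, and the smallest mass of moving vehicles that can provide $s$, are
$$V(s)=\sum_i\ell_is_i,\qquad 
T(s)=V(s)+\min\Big\{\sum_{i,j}t_{ij}x_{ij}:\ \sum_ix_{ij}=s_j,\ \ \sum_jx_{ij}=\sum_ks_kq_{ki}\Big\}.$$

**Lemma 1.** *$T(s)$ is the minimum of $\sum_{i,j}\tau_{ij}f_{ij}$ over circulations $f$ with $f_{ij}\ge s_iq_{ij}$. Consequently, $T$ is convex, subadditive and nondecreasing in each coordinate, and $V\le T\le V/\eta$.*

The proof is given in Appendix A.

### 3.2. Equilibrium Characterization

Suppose the platform reveals demand $b^C\le b$. In a CV equilibrium, each driver maximizes her long-run profit given the waiting times, and queues form only where the revealed demand is fully served.

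We use the following result of Gao et al. (2024, Proposition 1 and Appendix A), which builds on Courcoubetis and Dimakis (2023). In our notation, the equilibrium service vectors are exactly the optimal solutions of
$$\mathcal{CV}(b^C):\qquad\max_{0\le s\le b^C}\ N\log\big(V(s)-\kappa T(s)\big)-T(s).$$
If no feasible $s$ has $V(s)>\kappa T(s)$, the CVs serve nothing.

**Lemma 2.** *Suppose some $s\in[0,b^C]$ has $V(s)>\kappa T(s)$. Then $y$ is an equilibrium if and only if there is $g>\kappa$ such that*
$$y\in\arg\max_{0\le s\le b^C}\{V(s)-gT(s)\}\quad\text{and}\quad V(y)-\kappa T(y)=(g-\kappa)N.\tag{1}$$
*All equilibria have the same revenue $V(y)$, and they satisfy $T(y)\le N$.*

The proof is given in Appendix B. We call $g$ the *threshold* of the equilibrium. When $c=0$, it is the fare revenue per driver, $V(y)/N$.

## 4. Mixed-fleet Problem Formulation

The platform chooses an AV service vector $a$ and the revealed demand $b^C$. Writing $y(b^C)$ for a CV equilibrium, its optimal profit is
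$$\mathcal{OPT}:\quad\Pi^*=\max\big\{V(a)-cT(a)+R\,V(y(b^C)):\ a,b^C\ge0,\ \ a+b^C\le b,\ \ T(a)\le M\big\}.$$
Demand that the AVs do not serve may still be hidden from the CVs.

**Definition 2 (AV-first policy).** Choose any $a\in[0,b]$ that maximizes $V(a)-cT(a)$ subject to $T(a)\le M$, and reveal $b^C=b-a$. If the resulting profit is $\Pi$ and $\Pi^*>0$, the *performance loss* is $1-\Pi/\Pi^*$.

The loss of any other decision is defined in the same way. Our upper bounds hold for every choice of maximizer $a$, and in our examples the maximizer is unique.

## 5. Performance Guarantee of AV-first

We first show that the two-region bound does not extend to three regions.

**Example 1.** Regions 1, 2 and 3 lie on a line, and neighboring regions are one time unit apart in both directions. Let $c=0$, $N=4$, $b_{12}=b_{21}=1+M/2$ and $b_{31}=1$.

Under AV-first, the AVs shuttle between regions 1 and 2 and leave one unit of each demand. The CVs also shuttle between regions 1 and 2, and they wait two time units in region 1. Each collects a fare of 2 every four time units. The longer tour $1\to2\to3\to1$, with an empty middle leg, collects 3 every six time units and is no better. Hence $\Pi=M+2R$.

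Now keep the same AV routes and hide the remaining demand of region 2. The CVs switch to the longer tour, the queue disappears, and the profit becomes $M+3R$. Appendix D verifies both equilibria. The loss is at least $R/(M+3R)$, which exceeds 20% whenever $M/N<R/2$.

The next theorem shows that this example is the worst symmetric one. Let $\varphi=(1+\sqrt5)/2$, and define
$$\Lambda(\sigma)=\begin{cases}\dfrac{\sigma}{2\sigma+1},&1\le\sigma\le\varphi,\\[2mm]\dfrac{3-\sqrt5}{2},&\varphi\le\sigma\le\infty,\end{cases}$$
where $\sigma=\infty$ means that the return ratio is unrestricted.

**Theorem 1.** *Let $c=0$ and $R\in(0,1)$. In every network that satisfies Assumption 1 and has return ratio at most $\sigma$, and for all $M$ and $N$, the performance loss of AV-first is at most $\Lambda(\sigma)$. In particular, $\Pi^*\le\varphi\,\Pi$ always holds, and $\Pi^*\le\frac32\Pi$ holds in symmetric networks.*

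*For every $\sigma$ and $R$, the bound is attained by a three-region instance with $M=0$ and is approached by instances with $M>0$. For $\sigma=1$ these instances are symmetric.*

The proof is given in Appendices C and D. The golden ratio arises because the optimal decision must also respect the drivers' incentives. Consider the customers whom the CVs serve at the optimum but whom AV-first loses. These customers are not attractive enough to be added under AV-first. Yet they are attractive enough to be kept at the optimum, where the threshold is higher. The two conditions together limit how much additional driving the platform can induce.

**Remark 1.** Without Assumption 1, the loss can approach 100% with three regions and $c=0$. See Appendix D.3.

## 6. Complexity of Solving $\mathcal{OPT}$

In Example 1 it is easy to see which demand to hide. In general networks, this decision is hard even to approximate.

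**Theorem 2.** *Fix $\sigma\in[1,\infty]$, $R\in(0,1)$ and a constant $\Lambda'<\Lambda(\sigma)$. Consider instances with rational data and $c=0$ that satisfy Assumption 1 and have return ratio at most $\sigma$. Unless P = NP, no polynomial-time algorithm finds a decision with performance loss at most $\Lambda'$ on all of them. This remains true if $M=0$.*

By Theorem 1, AV-first therefore has the best constant worst-case guarantee of any polynomial-time policy on each of these classes, unless P = NP.

The proof is given in Appendix E. Drivers in the constructed network leave a hub with a customer and then choose a way back. Revealing an inbound route gives some drivers a long tour with high revenue. It also gives other drivers a short tour, which they prefer although it brings less revenue. The platform must find routes that create many long tours and few short ones.

## 7. Extension to Positive Driving Cost

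A driving cost makes queuing more attractive relative to repositioning, and the guarantee weakens accordingly.

**Theorem 3.** *Fix $R\in(0,1)$ and a finite $\sigma\ge1$. Consider networks that satisfy Assumption 1 and have return ratio at most $\sigma$.*

1. *If $\kappa<1/(1+\sigma)$, the performance loss of AV-first is at most*
$$\frac{\sigma}{2\sigma+1-\kappa(1+\sigma)^2}.$$
2. *If in addition $\sigma^2\le(1-\kappa)(1+\sigma)$, a three-region instance attains this bound.*
3. *If $1/(1+\sigma)\le\kappa<1$, there are two-region instances whose loss is arbitrarily close to 100%.*

*For $\sigma=1$ the instances in parts 2 and 3 are symmetric. In particular, the worst-case loss in symmetric networks is exactly $1/(3-4\kappa)$ for $0\le\kappa<1/2$.*

The proof is given in Appendices C and D. For the values $p=1$, $c=0.1$ and $R=0.5$ used by Gao et al. (2024), the worst-case loss in symmetric networks is $5/11$.

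## 8. Conclusions

With shortest-path travel times and zero driving cost, AV-first always earns at least a fraction $1/\varphi$ of the optimal profit. This fraction is exact, and no polynomial-time policy guarantees a larger constant unless P = NP. Driving costs weaken the guarantee, and it vanishes once a fare need not yield a profit after an empty return.

Three questions remain open. Our hardness result does not cover symmetric travel times. We do not know the exact loss when $0<\kappa<1/(1+\sigma)$ and $\sigma^2>(1-\kappa)(1+\sigma)$. Finally, our worst cases have a vanishing AV share, and we have not determined the exact loss for a prescribed positive ratio $M/N$.

## Appendix A. Proof of Lemma 1

Given feasible rates $x$, add $x_{ij}$ for $i\ne j$ to the loaded flow $s_iq_{ij}$. This gives a circulation of cost $V(s)+\sum t_{ij}x_{ij}$.

Conversely, let $f$ be a feasible circulation. The nonnegative flow $f_{ij}-s_iq_{ij}$ has net outflow $\sum_ks_kq_{ki}-s_i$ at region $i$. Decompose it into cycles and into paths from surplus regions to deficit regions. Discard the cycles and replace each path by a direct move. By Assumption 1, the cost does not increase. Setting $x_{ii}=\min\{s_i,\sum_ks_kq_{ki}\}$ completes these moves to feasible rates $x$.

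Circulations can be added and scaled, so $T$ is subadditive and convex. Lowering $s$ relaxes the constraints, so $T$ is nondecreasing. Returning empty after every trip gives $T\le(1+\sigma)V$, and $T\ge V$ holds by definition. ∎

## Appendix B. Proof of Lemma 2

The function $\Phi=V-\kappa T$ is concave. Let $y$ be optimal and $s$ feasible. At $(1-h)y+hs$, the objective is at least
$$N\log\big((1-h)\Phi(y)+h\Phi(s)\big)-(1-h)T(y)-hT(s),$$
with equality at $h=0$. The derivative of this expression at $h=0$ must be nonpositive, so
$$\frac{N}{\Phi(y)}\big(\Phi(s)-\Phi(y)\big)\le T(s)-T(y).$$
This is (1) with $g=\kappa+\Phi(y)/N$. Conversely, this inequality and $\log u\le u-1$ imply that $y$ is optimal.

Strict concavity of the logarithm forces all optimal solutions to have the same $\Phi$. They then have the same $T$, and hence the same $V$. Finally, comparing $y$ with $0$ in (1) gives $0\le V(y)-gT(y)=(g-\kappa)(N-T(y))$. ∎

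## Appendix C. Proof of the Upper Bounds in Theorems 1 and 3

Assume $\kappa<\eta$. Every network has a finite return ratio, so this includes every instance with $c=0$.

Let $(a,y)$ be the service vectors under AV-first, and let $(a^*,y^*)$ be those at the optimum. Denote their revenues by $A,Y,A^*,Y^*$, and put
$$m=T(y),\qquad m^*=T(y^*),\qquad\Delta=A^*+Y^*-A-Y.$$
Lemma 2 gives $m,m^*\le N$. We may assume $\Pi^*>\Pi$.

### C.1. Common Inequalities

We first show that $a\ne b$. CV profit is nonnegative, so $RY^*\le Y^*-cm^*$. Subadditivity then gives $\Pi^*\le V(a^*+y^*)-cT(a^*+y^*)$. If $a=b$, then $T(a^*+y^*)\le T(b)\le M$, so the AVs alone could serve $a^*+y^*$. This would give $\Pi^*\le\Pi$.

Since $b-a\ne0$ and $\kappa<\eta$, Lemma 2 applies to $y$. Thus $y$ has a threshold $g$, and $Y,m>0$.

The AV-first problem is a linear program. By duality, there is $\lambda\ge c$ such that
$$a\in\arg\max_{0\le s\le b}\{V(s)-\lambda T(s)\},\qquad(\lambda-c)(M-T(a))=0.\tag{2}$$
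We may take $\lambda\le1$. Indeed, if $\lambda>1$, then $a=0$ and $M=0$, and (2) also holds with $\lambda=1$.

Comparing $a$ with $b$ in (2) gives $V(b-a)\le\lambda T(b-a)\le\lambda V(b-a)/\eta$. Hence $\lambda\ge\eta>\kappa\ge c$, and $T(a)=M$. Comparing $a$ in turn with $0$, $a+y$, $a^*$ and $a^*+y^*$ gives
$$A\ge\lambda M,\qquad Y\le\lambda m,\qquad A-A^*\ge\lambda\big(M-T(a^*)\big)\ge0,\qquad\Delta\le\lambda N-Y.\tag{3}$$

Since $c=(1-R)\kappa$ and $\lambda>\kappa$, it follows that
$$\Pi=R(A+Y)+(1-R)(A-\kappa M)\ge R(A+Y),$$
$$\Pi^*-\Pi=R\Delta-(1-R)\big[A-A^*-\kappa(M-T(a^*))\big]\le R\Delta.$$
Therefore $\Delta>0$ and
$$\frac{\Pi^*}{\Pi}\le1+\frac{\Delta}{A+Y}.\tag{4}$$

We now use (1) for $y$. The vector $z=b-a-y$ is nonzero because $\Delta>0$. Comparing $y$ with $y+z$ gives $V(z)\le gT(z)$, so $g\ge\eta$. Comparing $y$ with $0$ gives $gm\le Y\le\lambda m$. Hence
$$\eta\le g\le\lambda\le1.\tag{5}$$

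Finally, the coordinatewise positive part $(a^*+y^*-a)^+$ lies in $[0,b-a]$. Its revenue is at least $Y+\Delta$, and by Lemma 1 its value of $T$ is at most $M+m^*$. Comparing $y$ with this vector gives
$$\Delta\le g(M+m^*-m).\tag{6}$$

### C.2. The Bound in Terms of the Return Ratio

Define
$$D=\frac{\eta}{\eta-\kappa},\quad K=(1-\eta)D,\quad\rho=\frac g\lambda,\quad\xi=\frac1\rho-1,\quad S=\lambda N-Y.$$
Then $K\ge1-\eta\ge1/2$, and (5) gives $\eta\le\rho\le1$. We show that $\Delta\le K(A+Y)$.

By (1) and (3), $Y=(g-\kappa)N+\kappa m\ge(g-\kappa)N+\kappa Y/\lambda$. This rearranges to $(g-\kappa)S\le(\lambda-g)Y$. Also, $g\ge\eta$ implies $g-\kappa\ge g/D$. Combining these facts with (3) and (6), we obtain
$$S\le D\xi Y,\qquad\Delta\le S,\qquad\Delta\le\rho(A+S).\tag{7}$$

**Case (a):** $\rho\le K$. Then $\Delta\le\rho A+D(1-\rho)Y\le K(A+Y)$.

**Case (b):** $\rho>K$. Average the last two inequalities in (7) with weights $1-K/\rho$ and $K/\rho$. This gives $\Delta\le KA+(1-K\xi)S$, where $1-K\xi=K+1-K/\rho>0$. Moreover,
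$$(1-K\xi)S\le D\xi(1-K\xi)Y\le\frac{DY}{4K}=\frac{Y}{4(1-\eta)}\le\frac Y2\le KY.$$

In both cases, (4) shows that the loss is at most
$$\frac{K}{1+K}=\frac{\sigma}{2\sigma+1-\kappa(1+\sigma)^2}.$$
This proves part 1 of Theorem 3. With $\kappa=0$, it also proves the upper bound of Theorem 1 for $\sigma\le\varphi$. ∎

### C.3. The Golden-Ratio Bound

Let $c=0$ and $\theta=1/\varphi$, so that $1-\theta^2=\theta$ and $1+\theta^3=2\theta$. Put
$$\omega=\Delta/Y,\qquad\mu=M/N,\qquad\nu=m/N.$$
By (4), it suffices to prove $\omega\le\theta(1+A/Y)$. We may assume $\omega>\theta$.

We have $g=Y/N$. Since $A^*\le A$, we also have $Y^*\ge Y+\Delta$. The threshold of $y^*$ therefore satisfies $g^*=Y^*/N\ge(1+\omega)g$.

Let $z=(y^*-a-y)^+$. Then $y+z\le b-a$ and $z\le y^*$, so (1) for $y$ gives
$$V(z)\le gT(z)\le gN.$$
On the other hand, $0\le y^*-z\le y^*$ and $y^*-z\le a+y$, so (1) for $y^*$ gives
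$$V(z)\ge g^*\big(m^*-T(y^*-z)\big)\ge g^*(m^*-M-m).$$
Hence $m^*-m\le M+N/(1+\omega)$. Using $m^*\le N$ in (6), and then using this new bound in (6), we get
$$\omega\le\mu+1-\nu,\qquad\omega\le2\mu+\frac1{1+\omega}.\tag{8}$$

By (3), $\lambda N/Y\ge1+\omega>\varphi$ and $\lambda N/Y\ge1/\nu$. Since $A\ge\lambda M$,
$$A/Y\ge\mu\max\{\varphi,1/\nu\}.\tag{9}$$

**Case (a):** $\nu\ge\theta^2$. Then (8) and (9) give $\omega\le\theta+\mu\le\theta(1+A/Y)$.

**Case (b):** $\nu<\theta^2$. Now $A/Y\ge\varphi^2\mu$, so it suffices to show $\omega-\theta\le\varphi\mu$. If $\omega\ge\varphi$, the first inequality in (8) gives
$$\varphi\mu\ge\varphi(\omega-1)=\omega+\theta\omega-\varphi\ge\omega-\theta.$$
If $\omega<\varphi$, the second inequality gives
$$2\mu\ge\omega-\frac1{1+\omega}=(\omega-\theta)\Big(1+\frac{\theta}{1+\omega}\Big)\ge(\omega-\theta)(1+\theta^3)=2\theta(\omega-\theta).$$

Thus $\Pi^*\le\varphi\Pi$, and the loss is at most $1-\theta=(3-\sqrt5)/2$. ∎

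## Appendix D. Proof of the Lower Bounds

### D.1. Tightness in Theorem 1 and Part 2 of Theorem 3

Suppose $\kappa<\eta$ and $\sigma^2\le(1-\kappa)(1+\sigma)$. With $d=(1-\eta)/(\eta-\kappa)$, the second condition is equivalent to $(\sigma-1)d\le1$.

Place three regions on a line, with
$$t_{21}=1,\quad t_{12}=\sigma,\quad t_{32}=d,\quad t_{23}=\sigma d,\quad t_{31}=1+d,\quad t_{13}=\sigma(1+d).$$
Let $b_{12}=b_{21}=1+\eta M$, $b_{31}=1$ and $N=(1+\sigma)(1+d)$. Example 1 is the case $\sigma=1$, $\kappa=0$.

A circulation crosses each link of the line equally often in both directions. Therefore
$$V(s)=\sigma s_1+s_2+(1+d)s_3,\qquad T(s)=(1+\sigma)\big[\max\{s_1,s_2+s_3\}+ds_3\big].$$

*AV-first.* The AV profit is at most $(1-c)M$. Equality requires $V(a)=T(a)=M$, which holds only at $a=(\eta M,\eta M,0)$. The residual demand is $(1,1,1)$, and for $s\in[0,1]^3$,
$$V(s)-\eta T(s)=\sigma s_1+s_2+s_3-\max\{s_1,s_2+s_3\}\le\sigma.$$
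Equality holds at $y=(1,1,0)$. Moreover, $V(y)-\kappa T(y)=(1-\kappa)(1+\sigma)=(\eta-\kappa)N$. By Lemma 2,
$$\Pi=(1-c)M+R(1+\sigma).$$

*A better decision.* Keep $a$ and reveal $(1,0,1)$. The vector $y'=(1,0,1)$ has $T(y')=N$ and $V(y')=1+\sigma+d$. Let $g'=V(y')/N>\kappa$.

On the square $(s_1,s_3)\in[0,1]^2$ with $s_2=0$, the function $V-g'T$ is linear on each side of the diagonal. Its values at $(0,0)$, $(1,1)$, $(0,1)$ and $(1,0)$ are
$$0,\qquad0,\qquad-\sigma,\qquad\frac{(\sigma-1)d-1}{1+d}\le0.$$
Hence $y'$ satisfies (1), and $\Pi^*\ge\Pi+Rd$.

At $M=0$ this gives $\Pi^*/\Pi\ge1+\eta d=1+K$, which matches Appendix C.2. The same ratio is approached as $M\downarrow0$. For $\kappa=0$, the condition on $\sigma$ reads $\sigma\le\varphi$, and the instance with $\sigma=\varphi$ also serves for every larger $\sigma$. ∎

### D.2. Part 3 of Theorem 3

Let $\eta\le\kappa<h<1$. Take two regions with $t_{21}=\tau_{11}=\tau_{22}=1$, $t_{12}=\sigma$, $q_{11}=1$ and $q_{21}=(1/h-1)/\sigma\in(0,1)$. Then $V(s)=s_1+s_2$ and $T(s)=s_1+s_2/h$. Set $M=0$, $N=(1-\kappa)/(h-\kappa)$ and $b=(1,hN)$.

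If all demand is revealed, $(1,0)$ satisfies (1) with $g=h$. If region 1 is hidden, $(0,hN)$ satisfies (1) with $g=h$. Hence $\Pi^*/\Pi\ge hN$, which tends to infinity as $h\downarrow\kappa$. ∎

### D.3. Remark 1

Lemma 2 uses only the convexity of $T$, which holds without Assumption 1. For large $k$, take $t_{12}=t_{21}=t_{23}=t_{32}=1$, $t_{31}=k$ and $t_{13}=k^2$. Let $b_{12}=b_{21}=b_{31}=1$, $M=2$, $N=k+2$ and $c=0$.

AV-first chooses $a=(1,1,0)$. On the residual demand $T=(k+1)V$, so the CV revenue is at most 2 and $\Pi\le4$.

Alternatively, leave the AVs idle and reveal $(1,0,1)$. Every drop-off in region 2 is followed by an empty move, and every pickup in region 3 is preceded by one. Thus
$$T(s)\ge V(s)+\max\{s_1,s_3\}\ge\frac{k+2}{k+1}V(s),$$
with equality at $(1,0,1)$. This vector satisfies (1) with $g=(k+1)/(k+2)$, so $\Pi^*\ge R(k+1)$. ∎

## Appendix E. Proof of Theorem 2

### E.1. A Covering Problem

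A *cover-block system* consists of finite sets $I$ and $J$ and two relations, "$j$ covers $i$" and "$j$ blocks $i$". Every $i\in I$ is covered by some $j\in J$. For $X\subseteq J$, let $G(X)$ be the set of $i$ that are covered by some member of $X$ and blocked by none.

**Lemma 3.** *For every $\delta\in(0,1/2)$, it is NP-hard to distinguish the following cases.*

- *YES: $|G(X)|\ge(1-\delta)|I|$ for some $X$.*
- *NO: $|G(X)|\le\delta|I|$ for every $X$.*

*Proof.* We use the hardness of Label Cover (Arora et al. 1998, Raz 1998). An instance is a bipartite graph with edge set $E$, together with a nonempty set of admissible label pairs in $\Sigma^2$ for each edge. For every $\gamma>0$ there is a fixed alphabet $\Sigma$ for which it is NP-hard to distinguish two cases: some labeling of the vertices satisfies all edges, or every labeling satisfies at most a fraction $\gamma$ of them.

Put $B=(2/\delta)\ln(1/\delta)$ and $\gamma=\delta^3/(32B^2)$. Adding unused labels, we may assume $Q=|\Sigma|\ge1/\delta$. Let $k=\lfloor\delta Q\rfloor\ge\delta Q/2$.

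An element of $J$ is an edge together with an admissible pair, so it assigns a label to each endpoint of that edge. Let $\Omega$ be the set of triples consisting of an edge, one of its endpoints and a label. Let $I=E\times\Omega^k$, which has polynomial size because $k$ is constant. We say that $j$ covers $i$ if the edge of $j$ is the first coordinate of $i$. We say that $j$ blocks $i$ if, for one of the $k$ triples of $i$, it assigns the label of that triple to the vertex of that triple.

Suppose a labeling satisfies all edges, and let $X$ consist of the elements of $J$ that agree with it. Then $X$ covers all of $I$ and blocks at most a fraction $k/Q\le\delta$.

Now suppose every labeling satisfies at most a fraction $\gamma$ of the edges, and fix $X$. Let $h(v)$ be the number of labels that $X$ assigns to vertex $v$. Let $\bar h$ be the mean of $h$ at a uniformly random endpoint of a uniformly random edge. The unblocked fraction of $I$ is $(1-\bar h/Q)^k\le\exp(-\delta\bar h/2)$, which is at most $\delta$ if $\bar h\ge B$.

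If $\bar h<B$, Markov's inequality shows that at most a fraction $\delta/2$ of the edges have an endpoint with $h(v)>4B/\delta$. Give each vertex a uniformly random label among those assigned to it, or an arbitrary label if there are none. Every other edge that appears in $X$ is satisfied with probability at least $(\delta/4B)^2$. These edges therefore form at most a fraction $\gamma(4B/\delta)^2=\delta/2$ of $E$. Hence $X$ covers at most a fraction $\delta$ of $I$. ∎

### E.2. The Network

The function $\Lambda$ is continuous and is constant beyond $\varphi$, so it suffices to treat rational $\sigma\in[1,\varphi]$. Fix small positive rationals $\varepsilon,\delta,\zeta\le1/10$ with $\lceil2/\varepsilon\rceil\delta\le\varepsilon$. Take a system from Lemma 3, and let $n=|I|$.

The regions are a hub $H$, two regions $o_i,o_i'$ for each $i\in I$, and two regions $u_j,u_j'$ for each $j\in J$. They are joined by the following directed arcs.

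| Arc | Length | Demand |
|---|---|---|
| $H\to o_i$ | $\zeta$ | none |
| $o_i\to o_i'$ (outbound trip) | $\sigma-2\zeta$ | $1$ |
| $u_j\to u_j'$ (inbound trip) | $\sigma$ | $n$ |
| $u_j'\to H$ (inbound trip) | $1$ | $n$ |
| $o_i'\to u_j$, if $j$ covers $i$ | $\sigma^2+\zeta$ | none |
| $o_i'\to u_j'$, if $j$ blocks $i$ | $\zeta$ | none |

For each trip arc $e$, of length $\ell_e$, we also add a reverse arc of length $\sigma\ell_e$. Travel times are shortest-path distances in this strongly connected graph. Set $M=0$ and $N=(1+\sigma)^2n$.

Assumption 1 holds. Each trip arc is the only simple path between its endpoints, so the return ratio is at most $\sigma$. Each region is the origin of at most one trip, so we index service vectors by trip arcs. By Lemma 1, $T(s)$ is the minimum length of a circulation in this graph that carries at least $s_e$ on each trip arc $e$.

We write a threshold as $g=r/(1+\sigma)$. The equation $V(y)=gN$ in (1) then becomes $V(y)=r(1+\sigma)n$. The graph has exactly three kinds of simple cycles.

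| Cycle | Length | $g\times$ length |
|---|---|---|
| A trip arc $e$ and its reverse | $(1+\sigma)\ell_e$ | $r\ell_e$ |
| Short cycle $H,o_i,o_i',u_j',H$, where $j$ blocks $i$ | $1+\sigma$ | $r$ |
| Long cycle $H,o_i,o_i',u_j,u_j',H$, where $j$ covers $i$ | $(1+\sigma)^2$ | $r(1+\sigma)$ |

### E.3. The YES Case

Let $I'=G(X)$ with $|I'|\ge(1-\delta)n$. For each $i\in I'$, choose some $j\in X$ that covers $i$, and send one unit of flow around the corresponding long cycle. Let $y$ be the resulting flow on the trip arcs, and reveal $b^C=y$. Then
$$V(y)=|I'|(2\sigma+1-2\zeta).$$
Define $r$ by $V(y)=r(1+\sigma)n$. Since $\delta,\zeta\le1/10$ and $\sigma\le\varphi$,
$$1\le r\le\frac{2\sigma+1-2\zeta}{1+\sigma}\le\frac{1+\sigma}{\sigma}.\tag{10}$$

Assign a charge $\chi_e$ to each trip arc as follows. Arcs with $y_e=0$ get charge $0$. The other inbound arcs get charge $\ell_e$, and the other outbound arcs get charge $(r-1)(1+\sigma)$. By (10), $0\le\chi_e\le\ell_e$ for every $e$, and the outbound charge is at most $r$.

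The total charge of every simple cycle is at most $g$ times its length:

- For a two-arc cycle, this follows from $r\ge1$.
- A long cycle has charge at most $(r-1)(1+\sigma)+\sigma+1=r(1+\sigma)$.
- A short cycle contains at most one revealed trip, because no member of $X$ blocks a member of $I'$. Its charge is therefore at most $r$.

Decomposing circulations into cycles gives $gT(s)\ge\sum_e\chi_es_e$. For $0\le s\le y$, it follows that
$$V(s)-gT(s)\le\sum_e(\ell_e-\chi_e)y_e=V(y)-g|I'|(1+\sigma)^2\le V(y)-gT(y).$$
Thus $y$ is an equilibrium by Lemma 2, and
$$\Pi^*\ge R(1-\delta)(2\sigma+1-2\zeta)n.\tag{11}$$

### E.4. The NO Case

Fix any nonzero $b^C$, with equilibrium $y$ and threshold $g=r/(1+\sigma)$. Suppose for contradiction that $r>1+\varepsilon$.

By (1), $y$ and suitable flows $F_C\ge0$ on the simple cycles solve the linear program
$$\max\ \sum_e\ell_es_e-g\sum_C\operatorname{length}(C)F_C\quad\text{s.t.}\quad s_e\le f_e:=\sum_{C\ni e}F_C,\quad0\le s\le b^C.$$
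Call a cycle *used* if $F_C>0$. Let $\chi_e\ge0$ be optimal multipliers of the constraints $s_e\le f_e$. The optimality conditions give:

- $\sum_{e\in C}\chi_e\le g\operatorname{length}(C)$ for every cycle, with equality for used cycles;
- $\chi_e>0$ implies $y_e=f_e$;
- $y_e>0$ implies $\chi_e\le\ell_e$.

The last two conditions show that $\chi_e\le\ell_e$ whenever $f_e>0$. Since $r>1$, no two-arc cycle is used.

Write $\alpha_i$, $\beta_j$ and $\beta_j'$ for the multipliers of $o_i\to o_i'$, $u_j\to u_j'$ and $u_j'\to H$. A used short cycle has $\alpha_i\ge r-1>0$, and a used long cycle has $\alpha_i\ge(r-1)(1+\sigma)>0$. Every outbound arc with positive flow therefore has $f_e=y_e\le1$.

Let $I_0$ be the set of $i$ that lie on a used long cycle. The trips on a short cycle have total length at most $1+\sigma$, and those on a long cycle have $\sigma$ more. Hence
$$V(y)\le(1+\sigma)n+\sigma|I_0|.\tag{12}$$

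For each $i\in I_0$, fix a used long cycle through $o_i$, with inbound index $j(i)$. Then
$$\alpha_i+\beta'_{j(i)}=r(1+\sigma)-\beta_{j(i)}\ge r+(r-1)\sigma>r+\varepsilon.$$
If $j(i)$ blocks $i'$, the corresponding short cycle gives $\alpha_{i'}+\beta'_{j(i)}\le r$, and so $\alpha_{i'}<\alpha_i-\varepsilon$.

For $i\in I_0$ we have $\alpha_i\in(0,2]$. Partition this range into $\lceil2/\varepsilon\rceil$ intervals of length at most $\varepsilon$, and group $I_0$ accordingly. For any group $W$, the set $X=\{j(i):i\in W\}$ covers every member of $W$ and blocks none of them. Thus $W\subseteq G(X)$ and $|W|\le\delta n$.

It follows that $|I_0|\le\varepsilon n$. Then (12) gives $r<1+\varepsilon$, a contradiction. We conclude that
$$\Pi^*\le R(1+\varepsilon)(1+\sigma)n.\tag{13}$$

### E.5. Completing the Reduction

As $\varepsilon,\delta,\zeta\to0$, the ratio of the bound in (13) to the bound in (11) tends to $(1+\sigma)/(2\sigma+1)=1-\Lambda(\sigma)$. Choose these constants so that the ratio is below $1-\Lambda'$.

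Suppose an algorithm always has loss at most $\Lambda'$. There is then a rational constant $g_0>0$ such that its decision $b^C$ yields CV revenue above $g_0N$ in the YES case and below $g_0N$ in the NO case.

One linear program tells these cases apart. If $b^C=0$, the revenue is zero. Otherwise, let $y$ be the equilibrium, with threshold $g$, and compute a maximizer $s$ of $V-g_0T$ over $[0,b^C]$. Adding the optimality inequalities of $s$ and $y$ shows that the maximizer for the smaller threshold has the weakly larger $T$, and hence the weakly larger $V$. So $g>g_0$ implies $V(s)\ge gN>g_0N$, while $g<g_0$ implies $V(s)\le gN<g_0N$.

A polynomial-time algorithm with loss at most $\Lambda'$ would therefore decide the problem of Lemma 3, which implies P = NP. ∎
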